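# HARDNESS AND APPROXIMATION OF THE SHARP EUCLIDEAN ERROR BOUND FOR ABSOLUTE VALUE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how compact a Euclidean global error bound for the absolute value equation $Ay-|y|=b$ can be if it must be computed in polynomial time. Let $\sigma>1$ be a fixed rational lower bound on the least singular value of $A$. We prove that the best constant for a given equation is NP-hard to approximate within any factor below $\sigma/(\sigma-1)$, even for $b=0$. The best constant common to all right-hand sides is NP-hard to approximate within any factor below $(\sigma-2/\pi)/(\sigma-1)$, which proves a conjecture of Zamani and Hladík. The singular value bound and a semidefinite bound come within factors $\sqrt2$ and $1.66$ of these two limits, respectively. If additional linear equations are allowed, both bounds have exactly the optimal worst-case ratio, unless P = NP. The exponential rate of the inverse-free dynamical system is also shown to be NP-hard to approximate.

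**Keywords.** Absolute value equations; Global error bound; Condition number; Hardness of approximation; Inverse-free dynamical system.

## 1. Introduction

The subject of this paper is the absolute value equation (AVE)

$$Ay-|y|-b=0, \tag{1.1}$$

with $A\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$. If the least singular value $\sigma_{\min}(A)$ exceeds one, then (1.1) has exactly one solution $y^*$ [1]. A global error bound is an inequality

$$\|y-y^*\|\le c\,\big\|Ay-|y|-b\big\|,\qquad \forall y\in\mathbb R^m. \tag{1.2}$$

It turns a residual into a certificate of accuracy. It also yields convergence rates, for instance for the inverse-free dynamical system

$$\dot y=-A^\top\big(Ay-|y|-b\big). \tag{1.3}$$

Chen et al. [2] introduced (1.3) together with a bound of the form (1.2). Han et al. [3] made that bound more compact and derived exponential convergence from it. Following the work of Chen and Xiang [5] on complementarity problems, Zamani and Hladík [4] studied the condition number $\max\|(A-D)^{-1}\|$, where $D$ ranges over the diagonal matrices with entries in $[-1,1]$. In the Euclidean norm they bounded it by $1/(\sigma_{\min}(A)-1)$. They proved that it is NP-hard to compute in the $\ell_p$-norms with rational $p\ne2$ or $p=\infty$, and conjectured the same for $p=2$.

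Hardness is also known for robust nonsingularity [6] and for Lipschitz constants of parametric quadratic programs [7]. Those results do not cover the condition $\sigma_{\min}(A)>1$, under which (1.1) is a contractive fixed point problem. It has therefore been unclear how far the constant in (1.2) can be improved by efficient methods.

We answer this question for the best constant $c(A,b)$ of one equation and for the best constant $c(A)$ common to all $b$. We also treat the rectangular form of (1.1), in which linear equations are appended. For matrices with $\sigma_{\min}(A)\ge\sigma$, where $\sigma>1$ is a fixed rational number, and assuming P $\neq$ NP, the infimum of the ratios achievable in polynomial time is as follows. Here $\varphi(t)=\frac2\pi\big[(1+t^2)\arctan t-t\big]$.

| Constant | Square equations | Rectangular equations |
|---|---|---|
| $c(A,b)$ | between $\dfrac{\sigma}{\sigma-1}$ and $\dfrac{\sqrt{\sigma^2+1}}{\sigma-1}$ | exactly $\dfrac{\sqrt{\sigma^2+1}}{\sigma-1}$ |
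| $c(A)$ | between $\dfrac{\sigma-2/\pi}{\sigma-1}$ and $\dfrac{\sqrt{\varphi(\sigma)}}{\sigma-1}$ | exactly $\dfrac{\sqrt{\varphi(\sigma)}}{\sigma-1}$ |

The upper bound for $c(A)$ uses Gaussian rounding, as in the matrix cube theorem of Ben-Tal and Nemirovski [9]. The lower bounds start from a subspace constructed by Briët, Regev and Saket [10], who built on [11], and the constant $2/\pi$ enters as it does in their work. The result for $c(A,b)$ needs a further construction, a chain of symmetric tensor powers of that subspace.

Section 2 collects definitions and known tools. Section 3 develops the semidefinite error bound. Section 4 proves the hardness results, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

**2.1. Notations.** We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm, $I$ for the identity, and $\mathbb E$ for expectation. Absolute values, inequalities and $t_+=\max\{t,0\}$ act componentwise. The adjoint of a linear map $U$ between Euclidean spaces is $U^*$, and $U$ is an isometry if $U^*U=I$.

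**2.2. Problem formulation.** Let $m'\ge m$, and let $J:\mathbb R^m\to\mathbb R^{m'}$ append $m'-m$ zeros. For $A\in\mathbb R^{m'\times m}$, consider

$$\Lambda(y)\triangleq Ay-J|y|-b=0. \tag{2.1}$$

The *square* case $m'=m$ is AVE (1.1). In the *rectangular* case $m'\ge m$ is arbitrary, and the last $m'-m$ equations are linear. This is a subclass of the equations studied in [8].

**Assumption 2.1.** The matrix satisfies $\sigma_{\min}(A)>1$, and only right-hand sides for which (2.1) has a solution $y^*$ are considered.

In the square case every $b$ qualifies. The solution is always unique, because $y\mapsto J|y|$ is nonexpansive.

**2.3. Definitions and technical lemmas.**

**Definition 2.1.** The sharp error bound constants are

$$c(A,b)=\sup_{y\ne y^*}\frac{\|y-y^*\|}{\|\Lambda(y)\|},\qquad c(A)=\sup_b c(A,b).$$

**Definition 2.2.** Let $c$ be one of these constants. An *$\alpha$-compact bound* for $c$ on a class of equations is a polynomial-time algorithm that, given rational data from the class, returns a number $\hat c$ with $c\le\hat c\le\alpha c$.

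**Lemma 2.1.** *Let Assumption 2.1 hold and put $s=\sigma_{\min}(A)$. Then*

$$\frac1{c(A,0)}=\min_{\|e\|=1}\big\|Ae-J|e|\big\|, \tag{2.2}$$

$$\frac1{c(A)}=\min_{\|e\|=1,\ |d|\le|e|}\|Ae-Jd\|=\min_{\|e\|=1}\big\|(|Ae|-J|e|)_+\big\|, \tag{2.3}$$

$$\frac1{\sqrt{s^2+1}}\le c(A,0)\le c(A,b)\le c(A)\le\frac1{s-1}. \tag{2.4}$$

*Proof.* We have $\Lambda(y^*+e)=Ae-Jd$ with $d=|y^*+e|-|y^*|$. Taking $y^*=0$ gives (2.2). For fixed $e$, the vector $d$ ranges over the box $|d|\le|e|$ as $y^*$ ranges over $\mathbb R^m$. This gives (2.3) and the last inequality in (2.4).

Replacing $e$ by $te$ and letting $t\to\infty$ shows that $c(A,b)\ge c(A,0)$. Finally, let $e$ be a unit vector with $\|Ae\|=s$, and choose its sign so that $\langle Ae,J|e|\rangle\ge0$. Then $\|Ae-J|e|\|^2\le s^2+1$. □

**Remark 2.1.** In the square case, (2.3) shows that $c(A)$ is the Euclidean condition number of [4], where the bound $1/(s-1)$ appears. The constant in [3, Lemma 3.1] is $(\kappa_1+\kappa_2)/(s^2-1)$, where $\kappa_1\|e\|\ge\|(A+I)e\|$ and $\kappa_2\|e\|\ge\|(A-I)e\|$ for $e=y-y^*$. It is therefore at least $2s/(s^2-1)>1/(s-1)$.

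**Lemma 2.2.**

(i) [12] *If $(X,Y)$ is a centered Gaussian pair, then $\Pr(|X|\le r,|Y|\le t)\ge\Pr(|X|\le r)\Pr(|Y|\le t)$ for all $r,t\geq0$.*

(ii) [13] *Let $X_1,\dots,X_R$ be independent and centered, with total variance one. Their sum can be coupled with a standard Gaussian $g$ so that $\mathbb E|\sum_lX_l-g|\le\sum_l\mathbb E|X_l|^3$.*

A *label cover instance* is a regular graph with vertex set $\mathcal N$, together with maps $\pi_{e,v}:\{1,\dots,R\}\to\{1,\dots,R'\}$, one for each edge $e$ and each endpoint $v$ of $e$. A labeling $l:\mathcal N\to\{1,\dots,R\}$ satisfies $e=uv$ if $\pi_{e,u}(l(u))=\pi_{e,v}(l(v))$.

**Lemma 2.3.** [11, 10] *For every $\zeta>0$ there is an integer $t$ such that, for every $\gamma>0$ and suitable constants $R,R'$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which no labeling satisfies more than a fraction $\zeta$ of the edges. The instances have the following properties.*

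(a) *For every vertex $v$ and labels $l\ne l'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{e,v}(l)=\pi_{e,v}(l')$.*

(b) *Every fiber of every $\pi_{e,v}$ has at most $t$ elements.*

(c) *A vertex set of density $\theta$ spans at least a fraction $\theta^2/2$ of the edges.*

Give the space of families $a=(a_v)_{v\in\mathcal N}$, $a_v\in\mathbb R^R$, the norm $\|a\|^2=\mathbb E_v\|a_v\|^2$, with $v$ uniform. The next lemma is implicit in [10]. We include its proof for completeness.

**Lemma 2.4.** *For every $\delta\in(0,1)$ there is $R$ such that, given a rational subspace $W$ of this space, it is NP-hard to distinguish the following cases.*

(Y) *$W$ contains an element $a$ for which every $a_v$ is a standard basis vector.*

(N) *$\mathbb E_v\|a_v\|_\infty\le\delta\|a\|$ for all $a\in W$.*

*Proof.* Put $\beta=\delta/3$. Apply Lemma 2.3 with $\zeta<\beta^{12}/64$ and with $\gamma$ so small that $\gamma(16t^2/\beta^4)^2\le\beta^4/4$. Define $W$ by the equations

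$$\sum_{l\in\pi_{e,u}^{-1}(j)}a_{u,l}=\sum_{l\in\pi_{e,v}^{-1}(j)}a_{v,l}\qquad\text{for all edges }e=uv\text{ and all }j.$$

A labeling that satisfies all edges gives (Y).

Suppose that $a\in W$ has $\|a\|=1$ and $\mathbb E_v\|a_v\|_\infty>3\beta$. Let $\mathcal N'$ consist of the vertices with $\|a_v\|_\infty\ge\beta$ and $\|a_v\|\le1/\beta$. The vertices violating the first condition contribute at most $\beta$ to the expectation, and so do those violating the second. Hence $\mathcal N'$ has density at least $\beta^2$, and it spans at least a fraction $\beta^4/2$ of the edges.

Call $l$ *significant* at $v\in\mathcal N'$ if $|a_{v,l}|\ge\beta/(4t)$. There are at most $16t^2/\beta^4$ such labels. Discard each edge at which two significant labels of one endpoint share a fiber. By (a) and regularity, at least a fraction $\beta^4/4$ of all edges remains inside $\mathcal N'$.

For a remaining edge $uv$, take $l$ with $|a_{u,l}|\ge\beta$. By (b), the sum over its fiber has modulus at least $3\beta/4$. The corresponding fiber at $v$ then contains a label $l'$ with $|a_{v,l'}|\ge\beta/2$. Now give each $v\in\mathcal N'$ a random label among those with $|a_{v,l}|\ge\beta/2$, of which there are at most $4/\beta^4$. The expected fraction of satisfied edges is at least $\beta^{12}/64>\zeta$. Thus the negative instances of Lemma 2.3 satisfy (N). □

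## 3. Semidefinite Error Bound

We replace $ee^\top$ in (2.3) by a positive semidefinite matrix and define

$$\vartheta(A)=\min_{X\succeq0,\ \operatorname{tr}X=1}\ \sum_{i=1}^{m'}\Big(\sqrt{(AXA^\top)_{ii}}-\sqrt{(JXJ^\top)_{ii}}\Big)_+^2. \tag{3.1}$$

For $p,q\ge0$ one has

$$(\sqrt p-\sqrt q)_+^2=\min\Big\{p-2r+z:\ \begin{pmatrix}p&r\\r&z\end{pmatrix}\succeq0,\ z\le q\Big\}. \tag{3.2}$$

Hence this function is jointly convex, and (3.1) is a semidefinite program. The ellipsoid method [14] computes $\vartheta(A)$ to any prescribed additive accuracy in polynomial time. Relaxations of this type underlie the diagonal scaling bounds of robust control [15].

For independent standard Gaussians $g,g'$ and $p,q\ge0$, put $\Phi(p,q)=\mathbb E(p|g|-q|g'|)_+^2$.

**Lemma 3.1.**

(i) *$\Phi(p,0)=p^2$, and $\Phi(p,q)=q^2\varphi(p/q)$ for $q>0$.*

(ii) *If $(X,Y)$ is a centered Gaussian pair with standard deviations $p,q$, then $\mathbb E(|X|-|Y|)_+^2\le\Phi(p,q)$.*

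(iii) *On $[1,\infty)$ one has $2\varphi(t)>(t-2/\pi)\varphi'(t)$, and $\varphi(t)/(t-2/\pi)^2$ decreases from $1/(1-2/\pi)$ to $1$.*

*Proof.* (i) In polar coordinates,

$$\Phi(p,q)=\frac4\pi\int_0^{\arctan(p/q)}(p\cos\theta-q\sin\theta)^2d\theta=\frac2\pi\Big[(p^2+q^2)\arctan\frac pq-pq\Big].$$

(ii) We have

$$\mathbb E(|X|-|Y|)_+^2=2\iint_{0\le r<t}\Pr(|Y|\le r,\ |X|>t)\,dr\,dt.$$

By Lemma 2.2(i), the integrand is at most its value for independent variables.

(iii) Since $\varphi'(t)=\frac4\pi t\arctan t$,

$$2\varphi(t)-\Big(t-\frac2\pi\Big)\varphi'(t)=\frac4\pi\Big[\arctan t+\frac2\pi t\arctan t-t\Big].$$

This is positive, because $\frac2\pi t\arctan t\ge t-\frac2\pi$ and $\arctan t\ge\frac\pi4>\frac2\pi$. The rest follows from $\varphi(1)=1-2/\pi$ and $\varphi(t)=t^2-4t/\pi+O(1)$. □

**Theorem 3.1.** *Let $\sigma_{\min}(A)\ge\sigma>1$. Then*

$$c(A)\le\vartheta(A)^{-1/2}\le\min\Big\{\frac1{\sigma_{\min}(A)-1},\ \frac{\sqrt{\varphi(\sigma)}}{\sigma-1}\,c(A)\Big\}.$$

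*Proof.* The first inequality follows from (2.3) by taking $X=ee^\top$.

Let $X$ be optimal, and put $p_i=\sqrt{(AXA^\top)_{ii}}$ and $q_i=\sqrt{(JXJ^\top)_{ii}}$. Then $\|q\|=1$ and $\|p\|\ge\sigma_{\min}(A)$. Since $0\le p\le q+(p-q)_+$, we get $\sqrt{\vartheta(A)}\ge\sigma_{\min}(A)-1$.

Next, let $e$ be a centered Gaussian vector with covariance $X$. By (2.3) and Lemma 3.1(ii),

$$c(A)^{-2}=c(A)^{-2}\,\mathbb E\|e\|^2\le\mathbb E\big\|(|Ae|-J|e|)_+\big\|^2\le\sum_i\Phi(p_i,q_i). \tag{3.3}$$

Set

$$\alpha^2=\frac{\varphi(\sigma)}{(\sigma-1)^2},\qquad \tau=\frac{2\alpha^2(\sigma-1)-\varphi'(\sigma)}{2\sigma}.$$

Lemma 3.1(iii) gives $\alpha\ge1$ and $\tau\ge0$. Moreover,

$$\alpha^2-\tau=\frac{\alpha^2}\sigma+\frac2\pi\arctan\sigma\ge1,\qquad \varphi''(t)=\frac4\pi\Big(\arctan t+\frac t{1+t^2}\Big)\le2.$$

Thus $\alpha^2(t-1)^2-\tau(t^2-\sigma^2)-\varphi(t)$ is convex on $[0,\infty)$. It vanishes with its derivative at $t=\sigma$, so it is nonnegative. Since $\varphi(t)+\tau(t^2-\sigma^2)$ is increasing, it follows that

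$$\varphi(t)+\tau(t^2-\sigma^2)\le\alpha^2(t-1)_+^2,\qquad t\ge0.$$

By homogeneity and continuity, $\Phi(p_i,q_i)+\tau(p_i^2-\sigma^2q_i^2)\le\alpha^2(p_i-q_i)_+^2$ for all $i$. Summing, and using $\|p\|\ge\sigma\|q\|$ and (3.3), we obtain $c(A)^{-2}\le\alpha^2\vartheta(A)$. □

## 4. Main Results

We first turn a pair of isometries into an absolute value equation. Below, $\mathbb R^m$ may carry a positive multiple of the standard inner product. Such a common rescaling changes neither singular values nor error bound constants.

Let $U,V:\mathcal S\to\mathbb R^m$ be isometries with orthogonal ranges, and let $L>\sigma>1$. Put

$$\Pi=UU^*,\qquad Q=I-(U-V)(U-V)^*.$$

Then $Q$ is symmetric and orthogonal, with $QU=V$ and $QV=U$. Define

$$A_1=Q\big(\sigma\Pi+L(I-\Pi)\big)\in\mathbb R^{m\times m},\qquad A_2=\begin{pmatrix}\sigma VU^*\\ L(I-\Pi)\end{pmatrix}\in\mathbb R^{2m\times m}. \tag{4.1}$$

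Both matrices have exactly two distinct singular values, $\sigma$ and $L$. In our applications $\sigma$ and $L$ are rational, and $\mathcal S$ has a polynomial-time computable basis in which $U$, $V$ and the inner product are rational. Then $A_1$ and $A_2$ are rational and computable in polynomial time.

The next lemma has two readings. In the first, $\mathcal D(e)=\{|e|\}$ and $c_j=c(A_j,0)$. In the second, $\mathcal D(e)=\{d:|d|\le|e|\}$ and $c_j=c(A_j)$.

**Lemma 4.1.** *In either reading, let*

$$w=\max\,\langle Vx,d\rangle,\qquad \nu=\min\|\sigma Vx-d\|,$$

*where $\|x\|=1$ and $d\in\mathcal D(Ux)$. Then*

$$\sigma-w-\frac{(\sigma+2)^2}L\le\frac1{c_1}\le\nu,\qquad \nu-\frac{(\sigma+2)^2}L\le\frac1{c_2}\le\nu.$$

*Proof.* Taking $e=Ux$ in (2.2) or (2.3) gives $1/c_j\le\nu\le\sigma+1$.

Let a unit vector $e$ and $d\in\mathcal D(e)$ attain the minimum for $A_j$, and put $r=A_je-Jd$. Write $e=Ux+z$ with $U^*z=0$. Then

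$$L\|z\|\le\|A_je\|\le\|r\|+1\le\sigma+2.$$

There is $d_0\in\mathcal D(Ux)$ with $\|d-d_0\|\le\|z\|$. In the first reading take $d_0=|Ux|$. In the second, take the projection of $d$ onto the box $\mathcal D(Ux)$.

For $j=1$ we have $V^*Qz=U^*z=0$, and hence

$$\|r\|\ge\|V^*r\|\ge\|\sigma x-V^*d_0\|-\|z\|\ge(\sigma-w)\|x\|-\|z\|.$$

For $j=2$ we have $\|r\|\ge\|\sigma Vx-d\|\ge\nu\|x\|-\|z\|$. Both $\sigma-w$ and $\nu$ lie in $[0,\sigma+1]$, and $\|x\|\ge1-\|z\|$. The lower bounds follow. □

We begin with the constant common to all right-hand sides.

**Theorem 4.1.** *Fix a rational $\sigma>1$ and a sufficiently small $\varepsilon>0$. There is a constant $L>\sigma$ such that, for rational matrices whose distinct singular values are $\sigma$ and $L$, it is NP-hard to distinguish $1/c(A)=\sigma-1$ from*

(i) *$1/c(A)\ge\sigma-2/\pi-\varepsilon$, when $m'=m$;*

(ii) *$1/c(A)\ge\sqrt{\varphi(\sigma)}-\varepsilon$, when $m'=2m$.*

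*Proof.* Take $W$ from Lemma 2.4. Give $\Omega=\mathcal N\times\{\pm1\}^R$ the uniform measure, and for $a\in W$ put $f_a(v,\chi)=\langle a_v,\chi\rangle$. Define $U,V:W\to L^2(\Omega^2)=\mathbb R^m$ by

$$(Ua)(\omega,\omega')=f_a(\omega),\qquad (Va)(\omega,\omega')=f_a(\omega').$$

These maps are isometries. Their ranges are orthogonal because $\mathbb Ef_a=0$. We use the second reading of Lemma 4.1.

In case (Y), some $a$ has $|Ua|=|Va|\equiv1$. The choice $d=Va$ gives $\nu\le\sigma-1$. With (2.4), this yields $1/c(A_j)=\sigma-1$ for $j=1,2$.

In case (N), let $\|a\|=1$ and $f=f_a$. Apply Lemma 2.2(ii) for each $v$, using $\sum_l|a_{v,l}|^3\le\|a_v\|_\infty\|a_v\|^2$. This couples $f$ with $h=\|a_v\|g$, where $g$ is a standard Gaussian independent of $v$, so that

$$\mathbb E|f-h|\le\mathbb E_v\|a_v\|_\infty\le\delta,\qquad \mathbb Ef^2=\mathbb Eh^2=1.$$

Hence $\langle|Va|,|Ua|\rangle=(\mathbb E|f|)^2\le(\sqrt{2/\pi}+\delta)^2$, and so

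$$w\le2/\pi+3\delta. \tag{4.2}$$

Let $(f',h',g')$ be an independent copy of $(f,h,g)$. On $p,q\ge0$, the function $\Psi(p,q)=p^2-(p-q)_+^2$ satisfies $|\partial_p\Psi|\le2q$ and $|\partial_q\Psi|\le2p$. Replacing first $f$ by $h$ and then $f'$ by $h'$ therefore changes $\mathbb E\Psi(\sigma|f'|,|f|)$ by at most $4\sigma\delta$. The second moments agree, so

$$\mathbb E(\sigma|f'|-|f|)_+^2\ge\mathbb E(\sigma|h'|-|h|)_+^2-4\sigma\delta\ge\varphi(\sigma)-4\sigma\delta.$$

The last step is Jensen's inequality for the convex function (3.2), conditionally on $g,g'$. Thus $\nu^2\ge\varphi(\sigma)-4\sigma\delta$. For small $\delta$ and large $L$, Lemma 4.1 gives (i) for $A_1$ and (ii) for $A_2$. □

**Remark 4.1.** Part (i) proves the conjecture in [4, Section 2]. Hardness holds although the matrices are well conditioned and the corresponding equations are solved by a contraction with the fixed factor $1/\sigma$.

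For $c(A,0)$ the signs of $d$ can no longer be chosen freely. We need isometries for which $Vx\approx|Ux|$ is possible in case (Y), while $Vx$ is always nearly orthogonal to $|Ux|$ in case (N). In case (N), an element of $W$ can have dominant labels only on a few vertices. We therefore combine a test for dominant labels with a test for spread over the vertices. The first test uses biased variables, a device familiar from [16].

Fix an integer $n\ge2$ and put $\rho=\big(4n/(4n^2+1)\big)^2$. Then $\rho\le n^{-2}$, and both $\sqrt\rho$ and $\sqrt{1-\rho}$ are rational. Let $\xi_1,\dots,\xi_R$ be independent, each equal to $0$ with probability $1-\rho$ and to $\pm\rho^{-1/2}$ with probability $\rho/2$ each. Put

$$\eta_l=\frac{|\xi_l|-\sqrt\rho}{\sqrt{1-\rho}}.$$

Each of the families $(\xi_l)$ and $(\eta_l)$ is centered and orthonormal, and $\mathbb E\,\eta_l|\xi_l|=\sqrt{1-\rho}$.

**Lemma 4.2.** *For all $a,a'\in\mathbb R^R$,*

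$$\Big|\mathbb E\big[\langle a',\eta\rangle\,|\langle a,\xi\rangle|\big]\Big|\le\rho^{-1/4}\|a'\|\big(\|a\|_\infty\|a\|\big)^{1/2}.$$

*Proof.* Put $S=\langle a,\xi\rangle$, $S_l=S-a_l\xi_l$, and $\Delta_l=\mathbb E\big[|S|\,\big|\,\xi_l\ne0\big]-\mathbb E|S_l|$. Jensen's inequality and the triangle inequality give $0\le\Delta_l\le|a_l|/\sqrt\rho$. Also,

$$\rho\Delta_l=\mathbb E\big(|S|-|S_l|\big)\le\mathbb E\big[\operatorname{sign}(S)\,a_l\xi_l\big],$$

so $\rho\sum_l\Delta_l\le\mathbb E|S|\le\|a\|$. Since $\mathbb E\,\eta_l|S|=\sqrt{\rho(1-\rho)}\,\Delta_l$, we obtain

$$\sum_l\big(\mathbb E\,\eta_l|S|\big)^2\le\rho\sum_l\Delta_l^2\le\rho^{-1/2}\|a\|_\infty\|a\|.$$

The Cauchy–Schwarz inequality finishes the proof. □

Now let $\Omega$ be a finite uniform probability space carrying three independent variables: a uniform vertex $v$, the vector $\xi$, and a uniform sign vector $\chi\in\{\pm1\}^R$. Its size can be taken to be a constant times $|\mathcal N|$. On $\Omega^{2n}$, write $v_i,\xi^i,\eta^i,\chi^i$ for the variables of the $i$-th factor.

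A tensor $x\in W^{\otimes k}$ is a family $x_{\mathbf v}\in(\mathbb R^R)^{\otimes k}$ indexed by $\mathbf v=(v_1,\dots,v_k)$, with $\|x\|^2=\mathbb E\|x_{\mathbf v}\|^2$. Let $W_k\subseteq W^{\otimes k}$ be the subspace of symmetric tensors. For $k\le2n$, define isometries $U_k,V_k:W_k\to L^2(\Omega^{2n})$ by

$$U_kx=\big\langle x_{\mathbf v},\ \xi^1\otimes\cdots\otimes\xi^{k-1}\otimes\chi^k\big\rangle,\qquad V_kx=\big\langle x_{\mathbf v},\ \eta^1\otimes\cdots\otimes\eta^k\big\rangle.$$

**Lemma 4.3.** *There is $\delta>0$, depending only on $n$, with the following property. If $W$ satisfies (N) and $n<k\le2n$, then*

$$\Big|\mathbb E\big[(V_{k-1}x')\,|U_kx|\big]\Big|\le\frac3{\sqrt n}\|x'\|\|x\|,\qquad \forall x'\in W_{k-1},\ x\in W_k.$$

*Proof.* Let $\|x\|=\|x'\|=1$, $F=U_kx$ and $G=V_{k-1}x'$. Put $N(\mathbf v)=\|x_{\mathbf v}\|$, which is a symmetric function of $\mathbf v$ with $\mathbb EN^2=1$. Let $N_i^2$ be the average of $N^2$ over $v_i$. Call the position $i$ a *peak* of $\mathbf v$ if $N^2>nN_i^2$. Partition the tuples $\mathbf v$ as follows:

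- $\mathcal P_k$: the position $k$ is a peak.
- $\mathcal P_0$: the position $k$ is the only one that is not a peak.
- $\mathcal P_i$, for $1\le i<k$: the position $k$ is not a peak, and $i$ is the first position that is not a peak.

We estimate $T_i=\big|\mathbb E[\mathbf 1_{\mathcal P_i}G|F|]\big|$ for each $i$.

*The part $\mathcal P_k$.* The variable $G$ does not depend on $v_k$. Given all the other variables, $\mathcal P_k$ has probability at most $1/n$ by Markov's inequality. Hence $T_k\le\|\mathbf 1_{\mathcal P_k}G\|\le n^{-1/2}$.

*The part $\mathcal P_0$.* The $k$ events "$i$ is the only position that is not a peak" are disjoint. By symmetry they carry equal shares of $\mathbb EN^2$. Hence $T_0^2\le\mathbb E[\mathbf 1_{\mathcal P_0}F^2]=\mathbb E[\mathbf 1_{\mathcal P_0}N^2]\le1/k\le1/n$.

*The parts $\mathcal P_i$ with $1\le i<k$.* Write $F=\langle a,\xi^i\rangle$ and $G=\langle a',\eta^i\rangle$, where $a,a'\in\mathbb R^R$ are functions of the variables other than $\xi^i$. Since $\mathbb E\|a'\|^2=1$, Lemma 4.2 and the Cauchy–Schwarz inequality give

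$$T_i^2\le\rho^{-1/2}\,\mathbb E\big[\mathbf 1_{\mathcal P_i}\|a\|_\infty\|a\|\big]. \tag{4.3}$$

Let $\mathbb E'$ denote expectation conditional on the vertices $v_j$, $j\ne i$. When all variables of the other factors are fixed, the family $v_i\mapsto a$ is a contraction of $x\in W^{\otimes k}$ in the other $k-1$ positions, so it belongs to $W$. Thus (N) and Jensen's inequality give

$$\mathbb E'\|a\|_\infty\le\delta N_i. \tag{4.4}$$

For vectors $u_l$ in any Euclidean space, expanding the fourth power shows that

$$\mathbb E\Big\|\sum_l\xi_lu_l\Big\|^4\le\max\{3,\mathbb E\xi_1^4\}\Big(\sum_l\|u_l\|^2\Big)^2=\rho^{-1}\Big(\sum_l\|u_l\|^2\Big)^2.$$

The final bound also holds with $\chi$ in place of $\xi$. For fixed $\mathbf v$, the vector $a$ is multilinear in $k-1$ independent blocks of such variables. Applying the bound one block at a time gives $\mathbb E[\|a\|^4\mid\mathbf v]\le\rho^{-2n}N^4$. On $\mathcal P_i$ we have $N^2\le nN_i^2$, so

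$$\mathbb E'\big[\mathbf 1_{\mathcal P_i}\|a\|^4\big]\le n\rho^{-2n}N_i^4. \tag{4.5}$$

Since $\|a\|_\infty\|a\|\le\|a\|_\infty^{2/3}\|a\|^{4/3}$, Hölder's inequality with (4.4) and (4.5) yields

$$\mathbb E'\big[\mathbf 1_{\mathcal P_i}\|a\|_\infty\|a\|\big]\le(n\rho^{-2n}\delta^2)^{1/3}N_i^2.$$

As $\mathbb EN_i^2=1$, (4.3) gives $T_i\le\rho^{-1/4}(n\rho^{-2n}\delta^2)^{1/6}$. Choose $\delta$ so that this is at most $\frac12n^{-3/2}$. Then $\sum_{i=0}^kT_i\le3/\sqrt n$. □

**Theorem 4.2.** *Fix a rational $\sigma>1$ and a sufficiently small $\varepsilon>0$. There is a constant $L>\sigma$ such that, for rational matrices whose distinct singular values are $\sigma$ and $L$, it is NP-hard to distinguish $1/c(A,0)\le\sigma-1+\varepsilon$ from*

(i) *$1/c(A,0)\ge\sigma-\varepsilon$, when $m'=m$;*

(ii) *$1/c(A,0)\ge\sqrt{\sigma^2+1}-\varepsilon$, when $m'=2m$.*

*Proof.* Fix $n$, take $\delta$ from Lemma 4.3, and then take $W$ from Lemma 2.4. Let $\mathcal S=W_n\oplus\cdots\oplus W_{2n}$, and let $\mathbb R^m$ be the direct sum of $n+2$ copies of $L^2(\Omega^{2n})$. For fixed $n$, the dimension $m$ is polynomial in $|\mathcal N|$. Define

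$$Ux=(U_nx_n,\dots,U_{2n}x_{2n},0),\qquad Vx=(0,V_nx_n,\dots,V_{2n}x_{2n}).$$

These are rational isometries. Their ranges are orthogonal, because $U_kx_k$ is odd in $\chi^k$ and the functions in the range of $V_{k-1}$ do not depend on $\chi^k$. Furthermore,

$$\langle Vx,|Ux|\rangle=\sum_{k=n+1}^{2n}\mathbb E\big[(V_{k-1}x_{k-1})\,|U_kx_k|\big]. \tag{4.6}$$

We use the first reading of Lemma 4.1, in which $\nu^2=\sigma^2+1-2\sigma w$.

In case (Y), let $a_v$ be the basis vector with index $l(v)$. Take $x_k=a^{\otimes k}/\sqrt{n+1}$, so that $\|x\|=1$. We have

$$|U_ka^{\otimes k}|=\prod_{i<k}\big|\xi^i_{l(v_i)}\big|,\qquad V_{k-1}a^{\otimes(k-1)}=\prod_{i<k}\eta^i_{l(v_i)}.$$

Their inner product is $(1-\rho)^{(k-1)/2}\ge1-1/n$. By (4.6), $w\ge(n-1)/(n+1)\ge1-2/n$. Hence $\nu^2\le(\sigma-1)^2+4\sigma/n$.

In case (N), Lemma 4.3 bounds (4.6) by $3n^{-1/2}\sum_k\|x_{k-1}\|\|x_k\|\le3n^{-1/2}\|x\|^2$. Hence $w\le3/\sqrt n$ and $\nu^2\ge\sigma^2+1-6\sigma/\sqrt n$.

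For large $n$ and $L$, Lemma 4.1 gives (i) for $A_1$ and (ii) for $A_2$. □

**Remark 4.2.** The sharp constant of the linear system $Ay=0$ is $1/\sigma$. So, up to $\varepsilon$, it is NP-hard to tell whether the term $|y|$ does no harm to the conditioning or the greatest harm that (2.4) permits. This holds even though the solution $y^*=0$ is known.

We can now compare the upper and lower bounds.

**Theorem 4.3.** *Fix a rational $\sigma>1$, consider the equations (2.1) that satisfy Assumption 2.1 with $\sigma_{\min}(A)\ge\sigma$, and assume P $\ne$ NP.*

(i) *An $\alpha$-compact bound for $c(A,b)$ exists if $\alpha>\sqrt{\sigma^2+1}/(\sigma-1)$, and none exists if $\alpha$ is below this value. On square equations, none exists if $\alpha<\sigma/(\sigma-1)$.*

(ii) *An $\alpha$-compact bound for $c(A)$ exists if $\alpha>\sqrt{\varphi(\sigma)}/(\sigma-1)$, and none exists if $\alpha$ is below this value. On square equations, none exists if $\alpha<(\sigma-2/\pi)/(\sigma-1)$.*

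*Proof.* For (i), return a close upper approximation of $1/(\sigma_{\min}(A)-1)$. The ratio follows from (2.4), since $\sqrt{s^2+1}/(s-1)$ decreases in $s$. For (ii), return a close upper approximation of $\vartheta(A)^{-1/2}$ and use Theorem 3.1. Additive accuracy in $\vartheta(A)$ suffices, because $\vartheta(A)\ge(\sigma-1)^2$.

An $\alpha$-compact bound distinguishes $1/c\le r$ from $1/c\ge r'$ whenever $\alpha<r'/r$. The negative statements therefore follow from Theorems 4.1 and 4.2 with $\varepsilon$ small. □

**Remark 4.3.** For square equations, the upper and lower limits differ by a factor less than $\sqrt2$ in (i). In (ii) the factor is less than $(1-2/\pi)^{-1/2}<1.66$, by Lemma 3.1(iii). Both factors are $1+O(\sigma^{-2})$ as $\sigma\to\infty$. Since $\varphi(\sigma)<\sigma^2$, the constant $c(A)$ can be approximated strictly better than $c(A,0)$ for every such $\sigma$, unless P = NP.

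Finally, we drop the fixed margin $\sigma-1$ and assume only $\sigma_{\min}(A)>1$, as in [3].

**Theorem 4.4.** *Let $P$ be a polynomial with positive integer coefficients. For square rational matrices with $\sigma_{\min}(A)>1$ and $\|A\|\le1000$, it is NP-hard to distinguish the following cases.*

(i) *$c(A)\ge2^{P(m)}$, and for some $b$ system (1.3) has a nonconstant trajectory with*

$$\|y(t)-y^*\|\ge\exp\big(-2^{-P(m)}t\big)\|y(0)-y^*\|,\qquad t\ge0.$$

(ii) *$c(A)\le3$, and for every $b$ every trajectory of (1.3) satisfies*

$$\|y(t)-y^*\|\le\exp(-t/6)\,\|y(0)-y^*\|,\qquad t\ge0.$$

*Proof.* The isometries in the proof of Theorem 4.1 do not depend on $\sigma$. Use them with $\delta=1/250$, and let $A=A_1$ with $L=1000$ and $\sigma=1+2^{-P(m)-1}$.

In case (Y), $c(A)=1/(\sigma-1)\ge2^{P(m)}$. The vectors $e=Ua$ and $Va$ have entries $\pm1$, so $Va=De$ for a diagonal sign matrix $D$. Let $y^*$ be the diagonal of $D$, and put $b=Ay^*-|y^*|$. For $0\le r\le1$ we have $|y^*+re|-|y^*|=rDe$. Since $Ae=\sigma Va$ and $A^\top Va=\sigma e$,

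$$A^\top\Lambda(y^*+re)=\sigma(\sigma-1)\,re.$$

Thus $y^*+\exp(-\sigma(\sigma-1)t)\,e$ is a trajectory, and $\sigma(\sigma-1)\le2^{-P(m)}$.

In case (N), (4.2) gives $w\le0.65$. Apply Lemma 4.1 with the parameters $(\sigma,L)$ and $(2\sigma,2L)$. As $1<\sigma\le3/2$, this gives $1/c(A)\ge1/3$ and $1/c(2A)\ge4/3$. Along a trajectory, put $e=y-y^*$ and $d=|y|-|y^*|$. By (2.3),

$$\frac{d}{dt}\|e\|^2=-2\langle Ae,Ae-d\rangle=-\tfrac12\big(\|2Ae-d\|^2-\|d\|^2\big)\le-\tfrac7{18}\|e\|^2.$$

Integration gives (ii). □

## 5. Examples

The following examples are evaluations of closed formulas.

**Example 1.** Let $\sigma>1$ and

$$A=\begin{pmatrix}0&\sigma+3/2\\ \sigma&0\end{pmatrix},$$

so that $\sigma_{\min}(A)=\sigma$. For diagonal $D$ with entries in $[-1,1]$, the matrix $|(A-D)^{-1}|$ is entrywise at most $(A-I)^{-1}$. Hence $c(A)=\|(A-I)^{-1}\|=1/(\sigma-\frac12)<2$. The objective in (3.1) depends only on the diagonal of $X$, so the semidefinite bound is exact. The singular value bound and the bound of [3] both tend to infinity as $\sigma\downarrow1$.

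**Example 2.** Table 1 evaluates the ratios of Theorem 4.3. The value $\sigma=6$ covers the matrices $\operatorname{tridiag}(-1,8,-1)$ tested in [3].

TABLE 1. Lower limits for square equations and exact thresholds for rectangular equations.

| $\sigma$ | $c(A,b)$, square | $c(A,b)$, rectangular | $c(A)$, square | $c(A)$, rectangular |
|---|---|---|---|---|
| 1.1 | 11.000 | 14.866 | 4.634 | 6.868 |
| 2 | 2.000 | 2.236 | 1.363 | 1.500 |
| 6 | 1.200 | 1.217 | 1.073 | 1.082 |

## 6. Conclusions

The sharp Euclidean error bound constant of an absolute value equation is NP-hard to approximate, even when the least singular value exceeds one by a fixed margin. With such a margin, and unless P = NP, the singular value bound has the optimal worst-case ratio for a single rectangular equation, and the semidefinite bound (3.1) has the optimal ratio for the constant common to all right-hand sides. For square equations the same bounds are optimal up to factors $\sqrt2$ and $1.66$, and the exact thresholds remain open. Without a margin, neither $c(A)$ nor the worst-case exponential rate of (1.3) can be approximated within a factor $2^{P(m)}$ in polynomial time, for any fixed polynomial $P$, unless P = NP.
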